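\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ehat}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\exc}{\mathcal{E}_Q}
\newcommand{\Creg}{C_{\mathrm{reg}}}
\newcommand{\Cagg}{C_{\mathrm{agg}}}
\newcommand{\eagg}{\epsilon_{\mathrm{agg}}}
\newcommand{\hagg}{h_{\mathrm{agg}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\conv}{conv}

\title{How Much Machinery Does the Margin Bound\\
for Causal Domain Adaptation Need?}
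\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial causal knowledge suggests a collection of source-trained predictors,
some of which may transfer to a target domain. Kostin, Jalaldoust, Bareinboim,
Kpotufe and Yang showed that, in linear regression, a two-step procedure
exploits such a collection without negative transfer, with an error governed by
the risk margins between the candidates. Their proof combines covariance
concentration, a random-design regression theorem, deviation-optimal
aggregation and a perturbation analysis of the margins.

We give a short proof of their main theorem, for the same procedure, whose only
external input is the matrix Bernstein inequality. One event per sample controls
all least squares fits, and the rest is the triangle inequality and convexity.
The proof covers every source sample size and gives explicit constants. It also
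shows that optimal aggregation is unnecessary: choosing the accepted candidate
with the smallest validation error satisfies the same bound.
\end{abstract}

\section{Introduction}

When a source distribution $P$ and a target distribution $Q$ share causal
mechanisms, a regression on a suitable subset of the features can be learned
from $P$ and used on $Q$. Incomplete knowledge of the mechanisms leaves a
collection $\cI$ of plausible subsets, and a small labeled target sample must
decide among them. The main theorem of Kostin et al.~\cite[Theorem~3.1]{kostin}
bounds the cost of this decision. With $n_Q$ target samples in dimension $d$,
their procedure always attains the target-only rate $d/n_Q$. It also matches the
best candidate, up to the source estimation error and the largest risk margin
below a certain threshold. If all positive margins exceed the threshold, the
margin term vanishes.

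Their proof, which is the only earlier one we know, rests on four lemmas and on
the theory of deviation-optimal aggregation. It follows the branches of the
algorithm case by case, and then converts margins between fitted models into
margins between population models. \emph{Which of these ingredients does the
theorem need?} We find that most of them can be removed.

$\bullet$ \emph{No regression theorem is needed.} The original proof applies
matrix concentration to the covariates. If the label is appended to the
covariates, the same inequality also controls the least squares fits on all
$2^d$ feature subsets (Lemma~\ref{lem:fits}). This replaces the bound imported
from \cite{hsu} and the union bound over source fits.

$\bullet$ \emph{No optimal aggregation is needed.} The threshold in the theorem
contains a constant multiple of the best excess risk. An oracle inequality with
leading constant $3$ is therefore enough, and ordinary empirical risk
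minimization (ERM) satisfies one (Proposition~\ref{prop:erm}).

$\bullet$ \emph{No empirical margins are needed.} However the iteration stops,
its output is an average of candidates from a single ball. One chain of triangle
inequalities puts the population margin of each of them below the threshold.

\subsection{Related work}

\textbf{Domain adaptation.} The procedure and the theorem are due to
\cite{kostin}, whose first step builds on the confidence sets of Hanneke and
Kpotufe~\cite{hanneke}. From the proof in \cite{kostin} we keep the use of norm
equivalence and triangle inequalities, the form of the source error term, and
the observation that only the first round of refinement matters.

\textbf{Least squares on feature subsets.} Kuchibhotla et
al.~\cite{kuchibhotla} control all submodels at once by deterministic
inequalities in the sample second moments. Lemma~\ref{lem:fits} is a version of
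that idea. Appending the response to the design is standard in
sketching~\cite{woodruff}, as is comparing two optimality conditions to handle
a convex constraint~\cite{pilanci}.

\textbf{Model selection aggregation.} A high-probability oracle inequality for
$M$ models with leading constant $1$ and remainder $\log M/n$ requires special
estimators~\cite{audibert,lecuerigollet}. It is classical that hold-out
selection attains this remainder with a larger leading
constant~\cite{massart}; Lecu\'e and Mendelson~\cite{lecuemendelson} discuss the
contrast. Proposition~\ref{prop:erm} is this classical argument, together with
the usual variational formula for exponential weights~\cite{rigollet}. We claim
no novelty for these tools. Our contribution is the reduction of the theorem to
them.

\section{Setting}

We observe independent i.i.d.\ samples of sizes $n_P$ and $n_Q$ from
distributions $P$ and $Q$ of $(X,Y)\in\R^d\times\R$. Linear functions are
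identified with their coefficient vectors. Let $\cH=\{h:\|h\|_2\le B\}$, and let
$\cH_I$ consist of the elements of $\cH$ supported on $I\subseteq[d]$. For
$D\in\{P,Q\}$ put
\[
R_D(h)=\E_D(Y-h(X))^2,\qquad \Sigma_D=\E_D XX^\top,\qquad
\|h\|_D^2=\E_D\,h(X)^2 .
\]
Let $h_{I,D}$ and $\hat h_{I,D}$ be any minimizers over $\cH_I$ of the
population and empirical risk. A sample mean is written $\Ehat$.

The benchmark is the best linear predictor $h_Q$ under $Q$, which is taken to
lie in $\cH$. The excess risk is then
\begin{equation}\label{eq:excess}
\exc(h):=R_Q(h)-R_Q(h_Q)=\|h-h_Q\|_Q^2 .
\end{equation}
Fix any nonempty collection $\cI\subseteq2^{[d]}$. The \emph{candidates} are the
source fits $\hat h_{I,P}$, $I\in\cI$. Their population excess risks and
\emph{margins} are
\[
\epsilon_I=\exc(h_{I,P}),\qquad
\epsilon^\star=\epsilon_{I^\star}=\min_{I\in\cI}\epsilon_I,\qquad
\Delta_I=\epsilon_I-\epsilon^\star .
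\]

An \emph{aggregation rule with constant $\Cagg>0$} maps a finite set
$F\subset\cH$ and $m$ target samples to a point $\hagg(F)\in\conv F$ such that,
for each fixed $F$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:agg}
\exc(\hagg(F))\le3\min_{h\in F}\exc(h)+\Cagg\frac{\log(|F|/\delta)}{m}.
\end{equation}
The subroutine in \cite{kostin} is required to satisfy \eqref{eq:agg} with $1$
in place of $3$, so every rule allowed there is allowed here.

\section{Main results}

\subsection{Adaptive procedure}\label{sec:alg}

We recall Algorithm~1 of \cite{kostin}. Its inputs are constants $C_1,C_2$, a
level $\alpha\in(0,1)$ and an aggregation rule. Write
\[
\ell=d+\log(1/\alpha).
\]
The target sample is split into two equal folds, and $\hat h_Q$ is an ERM over
$\cH$ on the first. The empirical norm $\|v\|_{\hat Q}^2=\Ehat\,v(X)^2$ may be
computed on either fold or on both.

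\textbf{Step 1. Guard.} Let $\cA_0$ be the set of candidates $h$ with
$\|h-\hat h_Q\|_{\hat Q}^2\le C_1\ell/n_Q$. We call these \emph{accepted}. If
there are none, return $\tilde h=\hat h_Q$.

\textbf{Step 2. Refinement.} For $i=0,1,\dots$, compute $g_i=\hagg(\cA_i)$ on
the second fold and set
\[
\cA_{i+1}=\bigl\{h\in\cA_i:\ \|h-g_i\|_{\hat Q}^2\le
C_2\log(|\cA_i|/\alpha)/n_Q\bigr\}.
\]
If $\cA_{i+1}=\emptyset$, return an element $\tilde h$ of $\cA_i$ nearest to
$g_i$ in $\|\cdot\|_{\hat Q}$. If $\cA_{i+1}=\cA_i$, return $\tilde h=g_i$.

\subsection{Supervised adaptation guarantees}

\subsubsection{Distributional assumptions}

The assumptions are those of \cite{kostin}.

\begin{assumption}[Boundedness]\label{asm:bounded}
Under both $P$ and $Q$, $\|X\|_2\le B_X$ and $|Y|\le\sigma_Y$ almost surely.
The radius $B$ is finite.
\end{assumption}

\begin{assumption}[Conditioning]\label{asm:cond}
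$\Sigma_P,\Sigma_Q\succeq\lambda_{\min}\Id$ for some $\lambda_{\min}>0$.
\end{assumption}

Let $\lambda_{\max}$ be the largest eigenvalue of $\Sigma_P^{-1}\Sigma_Q$, so
that $\Sigma_Q\preceq\lambda_{\max}\Sigma_P$. Put
\[
\kappa=B_X^2/\lambda_{\min},\qquad L=\log\bigl(8(d+1)/\alpha\bigr)\le3\ell,
\]
and fix any $\Creg\ge864\,\kappa\sigma_Y^2$.

\subsubsection{Upper bound}\label{sec:upper}

The source error $r$ and the aggregation error $\eagg$ are given by
\[
u=\lambda_{\max}\Creg\frac{\ell}{n_P},\qquad
r=u+2\sqrt{u\max_{I\in\cI}\epsilon_I},\qquad
\eagg=\Cagg\frac{\log(|\cA_0|/\alpha)}{n_Q},
\]
with $\eagg=0$ if $\cA_0$ is empty. The largest unresolved margin is
\[
\Delta_{\max}=\max\bigl\{\Delta_I:\ I\in\cI,\
\Delta_I\le c_0(\epsilon^\star+\eagg+r)\bigr\},\qquad
c_0=1501+15\,C_2/\Cagg .
\]

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{kostin}}]\label{thm:main}
Let Assumptions~\ref{asm:bounded} and~\ref{asm:cond} hold. Let
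$C_1\ge4\Creg$, $C_2\ge0$, $n_P\ge1$ and $n_Q\ge144(C_1/\Creg)\kappa L$. Then
with probability at least $1-\alpha$,
\[
\exc(\tilde h)\le\min\Bigl\{4C_1\frac{d+\log(1/\alpha)}{n_Q},\ \
\epsilon^\star+\Delta_{\max}+r\Bigr\}.
\]
If $n_P\ge36\kappa L$, it suffices that $n_Q\ge72\kappa L$.
\end{theorem}

The proof is in Appendix~\ref{apx:main}. The statement in \cite{kostin} has $3r$
in place of $r$, assumes $C_2\ge3\Cagg$, and adds the logarithm of the number of
candidates to $\ell$ in the definition of $u$. Our bound is nondecreasing in
$r$, so it implies theirs. We have made three conventions explicit.
Appendix~\ref{apx:conventions} shows that the statement is false without them.

\begin{enumerate}
\item[(i)] The ball $\cH$ contains $h_Q$. This is the identity
\eqref{eq:excess}, which the original proof uses throughout.
\item[(ii)] Constants may depend on the inputs $C_1$ and $C_2$, as they do in
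the original proof. For fixed ratios $C_1/\Creg$ and $C_2/\Cagg$, our $c_0$ is
absolute and our condition on $n_Q$ has the order $\kappa\log(d/\alpha)$
announced in \cite{kostin}. (The regression lemma used there asks for order
$\kappa^2\ell$ samples from each domain.)
\item[(iii)] In \cite{kostin}, $\Creg=C_0B_X^2\sigma_Y^2/\lambda_{\min}^2$ with
an unspecified absolute constant $C_0$. This value is covered with $C_0=864$
once the lower bound $\lambda_{\min}$ is chosen to be at most $1$, which is
always possible.
\end{enumerate}

\subsubsection{Comparison with plain model selection}

Condition \eqref{eq:agg} holds for the simplest rules.

\begin{proposition}\label{prop:erm}
Let Assumption~\ref{asm:bounded} hold and put $b=\sigma_Y+BB_X$. ERM over $F$
satisfies \eqref{eq:agg} with $\Cagg=144b^2$. For any $\beta>0$, the average of
$F$ with weights $w_h\propto\exp\bigl(-m\,\Ehat(Y-h(X))^2/\beta\bigr)$ satisfies
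it with $\Cagg=144b^2+2\beta$.
\end{proposition}

Thus Theorem~\ref{thm:main} also covers exponential weights, the rule used in
the experiments of \cite{kostin}, although that rule is not deviation-optimal.
The iteration can even be dropped.

\begin{corollary}[Guard, then validate]\label{cor:erm}
Theorem~\ref{thm:main} holds, with $\Cagg=144b^2$ and $c_0=1501$, if Step~2 is
replaced by ERM over $\cA_0$ on the second fold.
\end{corollary}

Both statements are proved in Appendix~\ref{apx:erm}. The procedure of
Corollary~\ref{cor:erm} appears in \cite[Section~3.2.4]{kostin} as a baseline
with the slower error $\sqrt{\log|\cA_0|/n_Q}$. The corollary does not conflict
with the known lower bounds of that order for
selectors~\cite{lecuemendelson,rigollet}. Those concern inequalities with
leading constant $1$, whereas $\Delta_{\max}$ can be as large as
$c_0\epsilon^\star$.

\section{Outlook}

The margin bound follows once the output is supported on candidates that are
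good up to a constant factor. Optimal aggregation may still help when
$\epsilon^\star\gg\eagg$ and several candidates have comparable risks, but a
finer bound than Theorem~\ref{thm:main} would be needed to express that gain. We
have not optimized the numerical constants.

\appendix
\section{Deferred Proofs}

We use one external result, the matrix Bernstein inequality
\cite[Theorem~1.4]{tropp}, applied to both signs. Let $A$ be a centered random
symmetric $p\times p$ matrix with $\|A\|_{\mathrm{op}}\le U$ almost surely and
$\|\E A^2\|_{\mathrm{op}}\le V$. Then the mean $\Ehat A$ of $n$ independent
copies satisfies, for every $\eta>0$,
\begin{equation}\label{eq:bernstein}
\Pr\bigl(\|\Ehat A\|_{\mathrm{op}}\ge\eta\bigr)\le
2p\exp\Bigl(-\frac{n\eta^2}{2V+2U\eta/3}\Bigr).
\end{equation}
Inside expectations we abbreviate $h(X)$ to $h$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}

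\subsubsection{One event for all least squares fits}

Let $\kappa_D=B_X^2\|\Sigma_D^{-1}\|_{\mathrm{op}}$. Then
$1\le\kappa_D\le\kappa$. Since $\Sigma_P\succeq\Sigma_Q/\lambda_{\max}$, also
$\kappa_P\le\lambda_{\max}\kappa$.

\begin{lemma}\label{lem:fits}
Draw $n\ge36\kappa_DL$ samples from $D\in\{P,Q\}$. With probability at least
$1-\alpha/4$, for all $v\in\R^d$ and all $I\subseteq[d]$,
\[
\tfrac12\|v\|_D^2\le\Ehat v^2\le\tfrac32\|v\|_D^2
\qquad\text{and}\qquad
\|\hat h_{I,D}-h_{I,D}\|_D^2\le\frac{\Creg\,\ell}{4n}.
\]
\end{lemma}

\begin{proof}
The vector $W=(\Sigma_D^{-1/2}X,\,Y/\sigma_Y)\in\R^{d+1}$ has
$\|W\|_2^2\le2\kappa_D$, and $\E WW^\top\preceq2\,\Id$ because
$(x+y)^2\le2x^2+2y^2$. So \eqref{eq:bernstein} applies to
$A=WW^\top-\E WW^\top$ with $U=2\kappa_D$ and $V=4\kappa_D$. For
$\eta=3\sqrt{\kappa_DL/n}\le1/2$ it gives $\|\Ehat A\|_{\mathrm{op}}\le\eta$,
except with probability $2(d+1)e^{-L}=\alpha/4$. In other words,
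\begin{equation}\label{eq:gram}
\bigl|(\Ehat-\E)[\langle a,W\rangle\langle a',W\rangle]\bigr|
\le\eta\|a\|_2\|a'\|_2\qquad\text{for all }a,a'\in\R^{d+1}.
\end{equation}
Both $v(X)$ and $Y-h(X)$ are linear forms in $W$, with coefficient norms
$\|v\|_D$ and $(\|h\|_D^2+\sigma_Y^2)^{1/2}$. Taking both forms in
\eqref{eq:gram} to be $v(X)$ proves the first claim.

Now let $h=h_{I,D}$ and $v=\hat h_{I,D}-h$. Since $h$ is the $L_2(D)$ projection
of $Y$ onto a convex set containing $0$, we have $\|h\|_D\le\sigma_Y$. The two
optimality conditions on $\cH_I$ give $\Ehat[v(Y-h-v)]\ge0\ge\E[v(Y-h)]$.
Therefore
\[
\tfrac12\|v\|_D^2\le\Ehat v^2\le(\Ehat-\E)[v(Y-h)]
\le\sqrt2\,\eta\,\sigma_Y\|v\|_D ,
\]
and so $\|v\|_D^2\le8\eta^2\sigma_Y^2\le216\kappa\sigma_Y^2\ell/n
\le\Creg\ell/(4n)$.
\end{proof}

\subsubsection{Analysis of the procedure}

Write $e(h)=\|h-h_Q\|_Q$, so that $\exc=e^2$ is convex, and put
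$\rho^2=C_1\ell/(8n_Q)$. We use at most four events, each of failure probability
at most $\alpha/4$: Lemma~\ref{lem:fits} on the two target folds and on the
source sample, and \eqref{eq:agg} once.

\textbf{Step 1: The guard.} By Lemma~\ref{lem:fits} on the target folds,
$e(\hat h_Q)\le\rho$, and the norms $\|\cdot\|_{\hat Q}$ and $\|\cdot\|_Q$ agree
up to a factor $\sqrt2$. The acceptance radius is $\sqrt8\rho$. So in
$\|\cdot\|_Q$, accepted candidates are within $4\rho$ of $\hat h_Q$ and rejected
ones are farther than $2\rho$. Hence
\begin{equation}\label{eq:guard}
h\text{ accepted}\ \Rightarrow\ e(h)\le5\rho,\qquad\qquad
h\text{ rejected}\ \Rightarrow\ e(h)>\rho .
\end{equation}
The output is $\hat h_Q$ or lies in $\conv\cA_0$. Thus
$\exc(\tilde h)\le25\rho^2\le4C_1\ell/n_Q$, which is the first bound.

\textbf{The source sample.} If $n_P<36\kappa_PL$, then
$r\ge u\ge\Creg\ell/(36\kappa L)\ge4C_1\ell/n_Q$, and the second bound follows
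from the first. (Only here do we need more than $n_Q\ge72\kappa L$.) Otherwise
Lemma~\ref{lem:fits} gives $\|\hat h_{I,P}-h_{I,P}\|_Q^2\le u$ for all $I$.
Expanding the square in \eqref{eq:excess},
\begin{equation}\label{eq:source}
|\exc(\hat h_{I,P})-\epsilon_I|\le r\qquad\text{for all }I\in\cI .
\end{equation}
Let $h^\star=\hat h_{I^\star,P}$. If $\cA_0$ is empty, then
$\exc(\tilde h)\le\rho^2<\exc(h^\star)\le\epsilon^\star+r$ and we are done.
Otherwise let $f$ minimize $e$ on $\cA_0$. Either $h^\star$ is accepted, or
$e(f)\le5\rho<5e(h^\star)$ by \eqref{eq:guard}. In both cases
\begin{equation}\label{eq:best}
e(f)^2\le25(\epsilon^\star+r).
\end{equation}

\textbf{Step 2: One ball supports the output.} Let $g=g_0$. The set $\cA_0$ is
independent of the second fold. Conditionally on it, \eqref{eq:agg} with
$m=n_Q/2$ and $\delta=\alpha/4$ gives
\begin{equation}\label{eq:g}
e(g)^2\le3e(f)^2+6\eagg .
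\end{equation}
Indeed, $\log(4|\cA_0|/\alpha)\le3\log(|\cA_0|/\alpha)$ if $|\cA_0|\ge2$, and
$g=f$ if $|\cA_0|=1$. Let $t=(C_2\eagg/\Cagg)^{1/2}$ be the first refinement
radius, and define
\[
S=\bigl\{h\in\cA_0:\ \|h-g\|_{\hat Q}\le t+\|f-g\|_{\hat Q}\bigr\}.
\]
This set contains $\cA_1$, hence every later $\cA_i$, and also every element of
$\cA_0$ nearest to $g$. So $\tilde h\in\conv S$, however the iteration stops.
For $h\in S$,
\[
e(h)\le e(g)+\sqrt2\,\|h-g\|_{\hat Q}
\le e(g)+\sqrt2\,t+2\|f-g\|_Q
\le3e(g)+2e(f)+\sqrt2\,t .
\]
By Cauchy--Schwarz, \eqref{eq:best} and \eqref{eq:g},
\begin{equation}\label{eq:ball}
\exc(h)\le15\bigl(e(g)^2+e(f)^2+t^2\bigr)
\le(c_0-1)(\epsilon^\star+\eagg+r).
\end{equation}

\textbf{Passing to margins.} Let $\hat h_{I,P}\in S$. By \eqref{eq:source} and
\eqref{eq:ball},
\[
\Delta_I\le\epsilon_I\le\exc(\hat h_{I,P})+r\le c_0(\epsilon^\star+\eagg+r),
\]
so $\Delta_I\le\Delta_{\max}$ by definition. Using \eqref{eq:source} again,
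$\exc(\hat h_{I,P})\le\epsilon^\star+\Delta_{\max}+r$. By convexity this bound
holds on $\conv S$, and hence at $\tilde h$. \qed

\subsection{Proofs of Proposition~\ref{prop:erm} and
Corollary~\ref{cor:erm}}\label{apx:erm}

Let $M=|F|\ge2$, the case $M=1$ being trivial, and put
$\gamma=36b^2\log(M/\delta)/m$. For $h\in F$, the variable
\[
\xi_h=(Y-h)^2-(Y-h_Q)^2=(h_Q-h)(2Y-h-h_Q)
\]
satisfies $\E\xi_h=\exc(h)$, $|\xi_h|\le b^2$ and $\E\xi_h^2\le4b^2\exc(h)$.
Apply \eqref{eq:bernstein} to $\xi_h-\E\xi_h$ with $p=1$,
$\eta=\exc(h)/2+\gamma$, $U=2b^2$ and $V=8b^2\eta$. The failure probability is
at most $2e^{-m\gamma/(18b^2)}\le\delta/M$. So with probability at least
$1-\delta$,
\[
\tfrac12\exc(h)-\gamma\le\Ehat\xi_h\le\tfrac32\exc(h)+\gamma
\qquad\text{for all }h\in F .
\]
Exponential weights minimize $\sum_hw_h\Ehat\xi_h+(\beta/m)\sum_hw_h\log w_h$
over the simplex, and ERM is the case $\beta=0$. Comparison with a point mass
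gives $\sum_hw_h\Ehat\xi_h\le\min_h\Ehat\xi_h+\beta\log(M)/m$. By convexity,
\[
\exc\Bigl(\sum_hw_hh\Bigr)\le2\sum_hw_h\Ehat\xi_h+2\gamma
\le3\min_{h\in F}\exc(h)+4\gamma+\frac{2\beta\log M}{m}.
\]
This proves the proposition. For the corollary, take $C_2=0$ and let $g$ be the
ERM in Appendix~\ref{apx:main}. Then $g\in S$, so that proof applies to the
output $\tilde h=g$. \qed

\subsection{Why the conventions are needed}\label{apx:conventions}

The examples match items (i)--(iii) of Section~\ref{sec:upper}. Each has the
single candidate $\hat h_{[d],P}$.

(i) Let $d=1$, $X=1$ and $B=1$. Let $Y=2$ under $Q$ and $Y=1-s$ under $P$, where
$s=\sqrt{C_1/n_Q}\le1$. Then $\hat h_Q=1$, and the candidate $1-s$ is accepted
and returned. Its risk exceeds the minimum over $\cH$ by $(1+s)^2-1\ge2s$, which
is not $O(1/n_Q)$.

(ii) Let $P=Q$, with $X$ uniform on the standard basis of $\R^2$, $Y=0$,
$\sigma_Y=1$ and $n_P=1$. Then $\epsilon^\star=\Delta_{\max}=0$. A source ERM may
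put weight $B$ on the unseen coordinate, and then has excess risk $B^2/2$. Choose
$B$ with $B^2/2>3r$. For any fixed $n_Q$, this candidate is returned once $C_1$
is large. So if $n_P$ is unrestricted, the condition on $n_Q$ must depend on
$C_1$.

(iii) Let $P=Q$, $d=1$, $X=s$ and $B=1/s$, and let $Y$ be a uniform sign. Take
$n_P$ and $n_Q/2$ odd. Both possible outputs have excess risk at least
$(n_P+n_Q)^{-2}$ for every $s$, while $\epsilon^\star=\Delta_{\max}=0$. The
choice $\lambda_{\min}=s^2$ gives $\kappa=1$, but with
$\Creg=C_0B_X^2\sigma_Y^2/\lambda_{\min}^2$ it makes $r\to0$ as $s\to\infty$.

\end{document}
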